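# Penalized expectile regression: sharp limits to its advantage over penalized quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized expectile regression has been recommended for its efficiency and its sensitivity to heteroscedasticity. We determine how large these advantages over penalized quantile regression can be when the dimension is fixed, each method uses one level, and the quantile level may depend on the error distribution. The errors need only have a continuous density $f$ and a finite variance. For a weak predictor that changes the scale but not the mean, the Pitman efficiency of the $\tau$th expectile, $\tau\ne1/2$, relative to the best quantile is less than $2(2\tau-1)^2/\{\tau^2+(1-\tau)^2\}$. This constant is sharp at every such level. Under homoscedasticity, the oracle variance at any expectile level is at least $\pi^2/4-2$ times that at the best quantile level, which is also sharp. If the two levels are instead matched, the relative efficiency is at most 3 whenever $f^{-3/4}$ is convex, and the exponent $3/4$ cannot be increased.

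**Keywords** Asymptotic relative efficiency · Expectile regression · Heteroscedasticity · Quantile regression · Variable selection

## 1 Introduction

Quantiles and expectiles describe a distribution by a curve indexed by a level in $(0,1)$. Quantiles minimize an asymmetric absolute loss, and expectiles an asymmetric squared loss. In regression (Koenker and Bassett 1978; Newey and Powell 1987), both can reveal a predictor that changes the spread of the response but not its mean.

Both losses have been combined with the SCAD (Fan and Li 2001) and adaptive LASSO (Zou 2006) penalties. In fixed dimension, Wu and Liu (2009) obtain oracle properties for quantiles, and Liao et al. (2019) for expectiles. Gu and Zou (2016) treat expectiles in high dimension. Liao et al. (2019) argue that expectiles estimate more efficiently and detect heteroscedasticity better. Their simulations pair each expectile level with the *matched* quantile level, which has the same target.

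Our objective is to find how far these two claims can be taken. The contribution has three parts.

(i) For weak predictors that affect only the scale, we find the largest possible efficiency of each expectile level relative to the best quantile level. It is always below 2. For $0.22\le\tau\le0.78$, some quantile level is strictly better, whatever the error distribution.

(ii) For estimation under homoscedasticity, the corresponding maximum over all expectile levels is $4/(\pi^2-8)\approx2.14$.

(iii) For matched levels, the maximum is 3 under a convexity condition on the density, and we find the exact exponent at which this bound fails.

Parts (i) and (ii) assume a continuous density and a finite variance, but no symmetry or other shape condition.

Earlier comparisons of the two losses concern particular distributions. Newey and Powell (1987) compare their heteroscedasticity test with that of Koenker and Bassett (1982) under contaminated normal errors. Further comparisons appear in Efron (1991), Schulze Waltrup et al. (2015) and Atanane et al. (2025). Recently, Gong and Chen (2026) tabulate sample size ratios between quantile regression and least squares, and Lu and Song (2026) derive the local power of expectile tests against scale changes.

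The closest bounds over classes of distributions concern the mean, $\tau=1/2$. Hodges and Lehmann (1956) show that the efficiency of the sign test relative to the $t$ test is at least $1/3$ when the density is largest at the median. For log-concave densities, the case $\tau=1/2$ of (iii) follows from the inequality $f(\mathrm E\epsilon)^2\mathrm{Var}(\epsilon)\ge1/12$ of Fradelizi (1999). Zou and Yuan (2008) avoid shape conditions by letting the number of quantile levels grow. We know of no earlier bound of type (i) or (ii).

Section 2 introduces the asymptotic variances. Section 3 states the results, Sect. 4 describes the extremal distributions, and Sect. 5 discusses the scope. All proofs are in the Appendix.

## 2 Expectile and quantile variances

Let $\epsilon$ have distribution function $F$, density $f$ and finite variance, and put $J=\{x:0<F(x)<1\}$. The two losses are
$$\rho_\tau(t)=|\tau-I(t<0)|\,t^2,\qquad r_\alpha(t)=|\alpha-I(t<0)|\,|t|.$$
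Write $t_\pm=\max(\pm t,0)$. For $\xi\in J$, define
$$P_+=1-F(\xi),\quad P_-=F(\xi),\quad A_\pm=\mathrm E(\epsilon-\xi)_\pm,\quad B_\pm=\mathrm E(\epsilon-\xi)_\pm^2 .$$
The point $\xi$ is the $\tau$th expectile $\xi_\tau$ when $\tau A_+=(1-\tau)A_-$. The map $\tau\mapsto\xi_\tau$ is an increasing bijection from $(0,1)$ onto $J$, and the matched quantile level is $\alpha=F(\xi_\tau)$. We therefore index both methods by $\xi$, and set
$$V_E(\xi)=\frac{\tau^2B_++(1-\tau)^2B_-}{\{\tau P_++(1-\tau)P_-\}^2}=\frac{B_+/A_+^2+B_-/A_-^2}{(P_+/A_++P_-/A_-)^2},\qquad V_Q(\xi)=\frac{P_+P_-}{f(\xi)^2}.\tag{1}$$

Consider a homoscedastic linear model with errors distributed as $\epsilon-\xi$, and let $\Sigma_{11}$ be the limiting Gram matrix of the active predictors. The oracle covariance in Theorems 2 and 3 of Liao et al. (2019), obtained there under fourth moment conditions, is $V_E(\xi)\Sigma_{11}^{-1}$. That of Wu and Liu (2009) is $V_Q(\xi)\Sigma_{11}^{-1}$. Changing $\xi$ changes only the intercept, so all levels estimate the same slopes.

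## 3 Penalized expectile regression

To study detection, we use the model
$$y_i=\mu+\mathbf x_i^{\mathrm T}\boldsymbol\beta_0+\epsilon_i+n^{-1/2}(\mathbf x_i^{\mathrm T}\boldsymbol\eta)(a+b\epsilon_i),\qquad i=1,\ldots,n.\tag{2}$$
The dimension $p$ is fixed, exactly the first $q$ entries of $\boldsymbol\beta_0$ are nonzero, and $(a,b)\ne(0,0)$. A predictor $j>q$ is weak if $\eta_j\neq0$ and irrelevant otherwise. When $a=0$ and $\mathrm E\epsilon=0$, weak predictors affect only the variance. This is a local version of Setting 2 of Liao et al. (2019).

*Condition 1:* The errors are i.i.d. with finite variance and a density $f$ that is continuous on $J$.

*Condition 2:* The $\mathbf x_i$ form a deterministic sequence with $n^{-1}\sum_i\mathbf x_i\to\mathbf 0$ and $n^{-1}\sum_i\mathbf x_i\mathbf x_i^{\mathrm T}\to\Sigma$, where $\Sigma$ is positive definite.

### 3.1 Asymptotic properties

Fix $\xi\in J$. For expectiles, let $\rho=\rho_\tau$, $V=V_E(\xi)$ and $D=2\{\tau P_++(1-\tau)P_-\}$. For quantiles, assume $f(\xi)>0$ and let $\rho=r_{F(\xi)}$, $V=V_Q(\xi)$ and $D=f(\xi)$. The adaptive LASSO minimizes
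$$\sum_{i=1}^n\rho(y_i-m-\mathbf x_i^{\mathrm T}\boldsymbol\beta)+n\lambda_n\sum_{j=1}^p|\beta_j|/|\tilde\beta_j|^\gamma$$
over $(m,\boldsymbol\beta)$, where $\gamma>0$ and $\tilde{\boldsymbol\beta}$ is the unpenalized estimate. So that weak predictors can be selected, we tune at the boundary of the oracle range:
$$n^{(\gamma+1)/2}\lambda_n\to\kappa DV^{(\gamma+1)/2},\qquad 0<\kappa<\infty.\tag{3}$$
Define the efficacies
$$K_E(\xi)=\frac{(a+b\xi)^2}{V_E(\xi)},\qquad K_Q(\xi)=\frac{(a+b\xi)^2}{V_Q(\xi)},\qquad K_Q^*=\sup_{\xi\in J}K_Q(\xi)\in(0,\infty].$$

**Proposition 1** (Selection). *Assume Conditions 1 and 2 and (3), and let $K$ be the efficacy of the method used. Let $\mathbf Z\sim N(\sqrt K\boldsymbol\eta,\Sigma^{-1})$, and let $\hat{\mathbf u}$ minimize*
$$\tfrac12(\mathbf u-\mathbf Z)^{\mathrm T}\Sigma(\mathbf u-\mathbf Z)+\kappa\sum_{j>q}|u_j|/|Z_j|^\gamma.\tag{4}$$
*Then the set of selected predictors converges in distribution to $\{1,\ldots,q\}\cup\{j>q:\hat u_j\ne0\}$.*

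The proof follows the convexity approach of Knight and Fu (2000); see Pötscher and Schneider (2009) for the least squares case. The loss, the level and $F$ enter the limit only through $K$. Taking $\lceil Rn\rceil$ observations from (2), with the factor $n^{-1/2}$ unchanged, replaces $K$ by $RK$. A ratio of efficacies is therefore a Pitman efficiency, that is, a ratio of equivalent sample sizes.

### 3.2 Limits to the efficiency gain

Our main result concerns heteroscedasticity. Put
$$C(\tau)=\frac{2(2\tau-1)^2}{\tau^2+(1-\tau)^2}.$$

**Theorem 1** (Detection). *Let $a=0$ and $\tau\ne1/2$.*

*(a) If Condition 1 holds and $\mathrm E\epsilon=0$, then $K_E(\xi_\tau)<C(\tau)K_Q^*$.*

*(b) There are continuous, symmetric, unimodal densities $f_k$ on $[-1,1]$, not depending on $\tau$, for which $K_E(\xi_\tau)/K_Q^*\to C(\tau)$ as $k\downarrow0$.*

**Corollary 1** *Assume Conditions 1 and 2, $a=0$, $\mathrm E\epsilon=0$ and $\tau\neq1/2$. There are a level $\alpha$ and a number $R<C(\tau)$, depending only on $F$ and $\tau$, with the following property. For all $\boldsymbol\eta$, $\gamma$ and $\kappa$, the set selected by the $\alpha$th quantile adaptive LASSO from $\lceil Rn\rceil$ observations has the same limit law as the set selected by the $\tau$th expectile adaptive LASSO from $n$ observations. Here each method is tuned by (3) at its own sample size.*

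**Table 1** The sharp constant of Theorem 1

| $\tau$ or $1-\tau$ | 0.75 | 0.90 | 0.95 | 0.99 | $\to1$ |
|---|---|---|---|---|---|
| $C(\tau)$ | 0.800 | 1.561 | 1.790 | 1.960 | 2 |

*Remark 1* We have $C(\tau)\le1$ exactly when $\tau(1-\tau)\ge1/6$, and $K_E(\xi_{1/2})=0$ in this setting. At these levels, which include three of the five used by Liao et al. (2019), some quantile level is strictly better for every error distribution in Theorem 1(a). At every other level, there is a distribution for which the expectile beats all quantile levels.

The next result bounds the oracle variance from below. Equivalently, it treats $b=0$ in (2).

**Theorem 2** (Estimation). *Under Condition 1, for every $\tau\in(0,1)$,*
$$V_E(\xi_\tau)\ge\Big(\frac{\pi^2}{4}-2\Big)\inf_{x\in J}V_Q(x).$$
*Equality holds if and only if $\tau=1/2$ and, up to location and scale, $f(x)=\frac12\cos x$ on $(-\pi/2,\pi/2)$.*

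A universal bound also holds when weak predictors change both location and scale. We do not claim that its constant is sharp.

**Theorem 3** (Mixed effects). *Under Condition 1, $K_E(\xi_\tau)<\frac72K_Q^*$ for all $(a,b)\ne(0,0)$ and all $\tau\in(0,1)$.*

At matched levels, a shape condition is needed, because $f(\xi_\tau)$ can be arbitrarily small.

**Theorem 4** (Matched levels).

*(a) Assume Condition 1, and that $f>0$ and $f^{-3/4}$ is convex on $J$. Then $V_E(\xi)\ge V_Q(\xi)/3$ for every $\xi\in J$. Equality at one point forces $F$ to be uniform, and then it holds at every point.*

*(b) For every $r>3/4$, there is a density on a bounded interval that satisfies Condition 1, has $f^{-r}$ convex, and has $V_E(\xi)<V_Q(\xi)/3$ at some $\xi$.*

*Remark 2* Part (a) covers all log-concave densities and all $t$ distributions with finite variance. In particular, it covers every error distribution considered in the table of matched levels and the simulations of Liao et al. (2019).

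## 4 Examples

*Setting 1: detection.* For $0<k\le1/4$, let $u_k$ be the root in $(0,\pi/(4k))$ of
$$\sin^2(ku)+k\sin(2ku)=1/2,$$
and put $x_k=e^{-u_k}$. Define
$$f_k(x)=\frac{k}{|x|}\sin\Big(2k\log\frac1{|x|}\Big),\qquad x_k\le|x|\le1,\tag{5}$$
with $f_k(x)=f_k(x_k)$ for $|x|<x_k$ and $f_k(x)=0$ for $|x|>1$. The choice of $u_k$ makes the total mass one, and $f_k$ is continuous and nonincreasing in $|x|$. For $a=0$, all quantiles outside $(-x_k,x_k)$ have the same efficacy. These densities give Theorem 1(b).

*Setting 2: estimation.* For $f(x)=\frac12\cos x$, we have $f^2=F(1-F)$. Hence $V_Q\equiv1$, whereas $V_E(0)=\mathrm{Var}(\epsilon)=\pi^2/4-2$.

*Setting 3: matched levels.* For $\theta>4$ and $\alpha,z\in(0,1)$, define $F$ up to location by
$$f(F^{-1}(t))=\{1+z(t-\alpha)/\alpha\}^\theta,\qquad 0<t<1.\tag{6}$$
This is a reflected, truncated Pareto law for which $f^{-(1-1/\theta)}$ is affine. It gives Theorem 4(b).

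The choice of quantile level matters even for standard normal errors. With $(a,b)=(0,1)$, formula (1) gives $K_E(\xi_{0.9})\approx0.49$. The matched quantile has efficacy about $0.36$, but the quantile at level $0.94$ has efficacy about $0.61$.

## 5 Discussion

Both advantages claimed for penalized expectile regression can occur, and Theorems 1 and 2 give their exact limits. These limits require no shape condition. If an expectile fit carries information about a weak predictor, some single quantile fit carries a fixed fraction of it.

The results concern fixed dimension and one level per method, and the detection results concern effects of order $n^{-1/2}$. The competing quantile level depends on $F$, as the matched level does, and we have not studied its estimation. For mixed effects, Theorems 2 and 3 place the best constant between $4/(\pi^2-8)$ and $7/2$. We leave its exact value open.

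## Appendix: Proofs of theorems

### Proof of Proposition 1

Put $\mathbf z_i=(1,\mathbf x_i^{\mathrm T})^{\mathrm T}$ and $\tilde\Sigma=\mathrm{diag}(1,\Sigma)$. Condition 2 implies $\max_{i\le n}\|\mathbf z_i\|=o(\sqrt n)$. At intercept $\mu+\xi$ and slope $\boldsymbol\beta_0+n^{-1/2}(a+b\xi)\boldsymbol\eta$, the residuals are $e_i=s_i(\epsilon_i-\xi)$, where $s_i=1+b\,\mathbf x_i^{\mathrm T}\boldsymbol\eta/\sqrt n\to1$ uniformly in $i$. With $t_i=\mathbf z_i^{\mathrm T}\mathbf v/\sqrt n$, write
$$L_n(\mathbf v)=\sum_i\{\rho(e_i-t_i)-\rho(e_i)\}=-\mathbf W_n^{\mathrm T}\mathbf v+\sum_iR_i,\qquad \mathbf W_n=n^{-1/2}\sum_i\mathbf z_i\rho'(e_i),$$
where $R_i=\rho(e_i-t_i)-\rho(e_i)+t_i\rho'(e_i)$.

For large $n$, $\rho'(e_i)$ equals the centered variable $\rho'(\epsilon_i-\xi)$ multiplied by $s_i$ or by 1. The Lindeberg theorem gives $\mathbf W_n\to N(\mathbf 0,D^2V\tilde\Sigma)$ in distribution. For both losses, $0\le R_i\le\max(|t_i|,t_i^2)$, and $\mathrm ER_i=\frac12Dt_i^2\{1+o(1)\}$ uniformly in $i$ by continuity of $F$ or $f$ at $\xi$. Thus $\mathrm{Var}(\sum_iR_i)\to0$ and $\sum_iR_i\to\frac12D\mathbf v^{\mathrm T}\tilde\Sigma\mathbf v$ in probability.

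By convexity, this convergence is uniform on compact sets (Pollard 1991). By Skorokhod's representation, we may assume that $L_n$ converges locally uniformly, almost surely, to its quadratic limit.

Use the coordinates $\mathbf u=\sqrt{n/V}(\boldsymbol\beta-\boldsymbol\beta_0)$. The unpenalized minimizer converges to $\mathbf Z\sim N((a+b\xi)V^{-1/2}\boldsymbol\eta,\Sigma^{-1})$. By (3), the penalized objective, centered and divided by $DV$, converges to (4) plus a separate quadratic in the intercept. Its minimizers $\hat{\mathbf u}_n$ therefore converge to $\hat{\mathbf u}$. Every $j\le q$, and every $j$ with $\hat u_j\ne0$, is eventually selected.

Suppose that $j>q$ and $\hat u_j=0$, but $\hat u_{nj}\ne0$ infinitely often. When finite convex functions converge to a differentiable limit, their subgradients at convergent points converge to its gradient (Rockafellar 1970, Theorem 24.5). Stationarity then gives
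$$|\{\Sigma(\hat{\mathbf u}-\mathbf Z)\}_j|=\kappa|Z_j|^{-\gamma}.$$
This event has probability zero. To see this, fix one of the finitely many sign patterns of $(\hat u_l)_{l>q}$ with $\hat u_j=0$, and fix all coordinates of $\mathbf Z$ except $Z_j$. The stationarity equations for the unpenalized and nonzero coordinates make $\hat{\mathbf u}$ affine in $Z_j$. An affine function equals $\pm\kappa|Z_j|^{-\gamma}$ at only finitely many points, so Fubini's theorem applies.

Finally, replacing $\mathbf Z$ by $-\mathbf Z$ does not change the support of $\hat{\mathbf u}$, so its mean may be taken to be $\sqrt K\boldsymbol\eta$. The proof is unchanged if $\boldsymbol\eta$ is replaced by a convergent sequence, which covers the sample size $\lceil Rn\rceil$. □

### Proof of Theorem 1

We may take $b=1$. Put $T_+=\mathrm E\{\epsilon I(\epsilon>\xi)\}$ and $T_-=\mathrm E\{\epsilon I(\epsilon<\xi)\}$. At $\xi=\xi_\tau$, the expectile equation and (1) give
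$$\xi\{\tau P_++(1-\tau)P_-\}=\tau T_++(1-\tau)T_-,\qquad K_E(\xi)=\frac{\{\tau T_++(1-\tau)T_-\}^2}{\tau^2B_++(1-\tau)^2B_-}.\tag{7}$$
Neither (7) nor the following lemma requires $\mathrm E\epsilon=0$.

**Lemma 1** *Assume Condition 1 and $c=\sup_{x\in J}x^2f(x)^2/[F(x)\{1-F(x)\}]<\infty$. Let $\xi\in J$ be positive. Then $T_+^2<2cB_+$. If $T_->0$, then also $T_-^2<\frac32cB_-$.*

*Proof* Let $S=1-F$ and $k=\sqrt c/2$. Then $xf(x)\le2k\sqrt{S(x)}$ for almost every $x>0$, so $\sqrt S$ is $k$-Lipschitz as a function of $\log x$.

Put $\lambda=T_+/B_+>0$ and $g(x)=2\lambda x-\lambda^2(x-\xi)^2$, so that $\int_\xi^\infty gf=T_+^2/B_+$. The function $g$ has one root $x_1>\xi$. It is positive on $[\xi,x_1)$ and decreasing on $[x_1,\infty)$. Choose $d\ge x_1$ so that
$$S_*(x)=k^2\{\log(d/x)\}_+^2$$
equals $S$ at $x_1$, and let $f_*=-S_*'=2k\sqrt{S_*}/x$.

The Lipschitz property gives $S\le S_*$ on $[\xi,x_1]$, hence $f\le f_*$ almost everywhere there. It also gives $S\ge S_*$ on $[x_1,\infty)$. Consequently,
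$$\int_\xi^\infty gf=\int_\xi^{x_1}gf+\int_{x_1}^\infty g'S\le\int_\xi^{x_1}gf_*+\int_{x_1}^\infty g'S_*=2\lambda T_*-\lambda^2B_*\le\frac{T_*^2}{B_*},$$
where $T_*=\int_\xi^dxf_*$ and $B_*=\int_\xi^d(x-\xi)^2f_*$. With $t=\log(d/\xi)>0$, integration gives $T_*=2k^2dN(t)$ and $B_*=\frac12k^2d^2M(t)$, where
$$N(t)=1-(1+t)e^{-t},\qquad M(t)=1-8e^{-t}+(7+6t+2t^2)e^{-2t}.$$
Thus $T_*^2/B_*=2cN(t)^2/M(t)$. The first claim follows from
$$e^{2t}\{M(t)-N(t)^2\}=(2t-6)e^t+6+4t+t^2=\sum_{j\ge4}(2j-6)\frac{t^j}{j!}>0.$$

For the second claim, use $xf\le2k\sqrt F$ and take $\lambda=T_-/B_-$. Now $g$ increases on $(-\infty,\xi]$ and has a root $x_0\in(0,\xi)$. Let $F_*(x)=k^2\{\log(x/d)\}_+^2$ for $x>0$ and $F_*(x)=0$ otherwise, where $0<d\le x_0$ is chosen so that $F_*(x_0)=F(x_0)$. As above, $f\le F_*'$ on $(x_0,\xi)$ and $F\ge F_*$ on $(-\infty,x_0)$. Hence, with $t=\log(\xi/d)>0$,
$$\frac{T_-^2}{B_-}=-\int_{-\infty}^{x_0}g'F+\int_{x_0}^\xi gf\le\int_d^\xi gF_*'\le\frac{2cN(-t)^2}{M(-t)}.$$
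Finally,
$$3M(-t)-4N(-t)^2=(17-10t+2t^2)e^{2t}-(16+8t)e^t-1=\sum_{j\ge5}\{2^{j-1}(j^2-11j+34)-16-8j\}\frac{t^j}{j!}.$$
Every coefficient is positive, since $j^2-11j+34\ge4$ for integer $j$. □

*(a)* We may assume $c=K_Q^*<\infty$ and, by reflection, $\tau>1/2$. Then $\xi=\xi_\tau>0$, and Lemma 1 gives $T_+^2<2cB_+$. Applying the lemma to $-\epsilon$ at a point decreasing to zero gives $(\mathrm E\epsilon_-)^2\le2c\,\mathrm E\epsilon_-^2$.

Since $\mathrm E\epsilon=0$, we have $0<T_+=-T_-\le\mathrm E\epsilon_-$. Also $\mathrm E\epsilon_-^2\le B_-$, so $T_+^2\le2cB_-$. By (7),
$$K_E(\xi)=\frac{(2\tau-1)^2T_+^2}{\tau^2B_++(1-\tau)^2B_-}<C(\tau)c.\tag{8}$$

*(b)* Take the density (5). On $[x_k,1)$, we have $1-F(x)=\sin^2\{k\log(1/x)\}$, so $K_Q(x)=4k^2$. On $[0,x_k]$, $xf_k(x)$ is no larger, and $F(1-F)$ is no smaller, than at $x_k$. By symmetry, $K_Q^*=4k^2$.

Since $\sin^2(ku_k)\ge1/4$, we have $x_k\le e^{-\pi/(6k)}$. Dominated convergence gives, as $k\downarrow0$,
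$$\mathrm E\epsilon_+^j=\int_0^{u_k}e^{-ju}k\sin(2ku)\,du+O(x_k)\sim\frac{2k^2}{j^2},\qquad j=1,2.$$
Fix $\tau>1/2$. By (7), $0<\xi_\tau\le\mathrm E\epsilon_+/(1-\tau)=O(k^2)$. Since $xf_k(x)\le k$, it follows that $0\le\mathrm E\epsilon_+-T_+\le k\xi_\tau$, and so $T_+\sim2k^2$. Moreover,
$$B_\pm\le\{(\mathrm E\epsilon_+^2)^{1/2}+\xi_\tau\}^2\sim k^2/2.$$
The equality in (8) yields $\liminf K_E(\xi_\tau)/(4k^2)\ge C(\tau)$. Part (a) and symmetry complete the proof. □

### Proof of Corollary 1

By Theorem 1(a), there is $x\in J$ with $K_Q(x)>K_E(\xi_\tau)/C(\tau)>0$. In particular, $f(x)>0$. Apply Proposition 1 with $\alpha=F(x)$ and $R=K_E(\xi_\tau)/K_Q(x)$. □

### Proof of Theorem 2

Put $h=\pi/2$ and $\sigma^2=h^2-2$. If $\inf V_Q=0$, the inequality is strict. Otherwise, rescale so that $\inf V_Q=1$, which gives $f^2\le F(1-F)$.

*Step 1: reduction to the cosine density.* The arcsine transformation $\phi=\arcsin(2F-1)$ is nondecreasing and 1-Lipschitz, and $X=\phi(\epsilon)$ has density $\frac12\cos x$ on $(-h,h)$. Let $\delta=\phi(\xi)$.

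Let $m_\pm$ and $v_\pm$ be the conditional mean and variance of $|\epsilon-\xi|$ given $\pm(\epsilon-\xi)>0$. Use stars for the same quantities computed from $X-\delta$. The conditioning events agree almost surely, so the Lipschitz property gives $m_\pm\ge m_\pm^*$ and $v_\pm\ge v_\pm^*$. By (1),
$$P_+P_-V_E(\xi)\ge H(1/m_+,1/m_-),\qquad H(x,y)=\frac{1+P_-v_+^*x^2+P_+v_-^*y^2}{(x+y)^2}.$$

We claim that $H$ is strictly decreasing in each variable on $(0,1/m_+^*]\times(0,1/m_-^*]$. The derivative $\partial H/\partial x$ has the sign of $P_-v_+^*xy-1-P_+v_-^*y^2$. By symmetry, it suffices to show that $P_-/m_-^*\le1$ and $v_+^*/m_+^*<1$.

The first inequality holds because the conditional density of $\delta-X$ on $(0,\infty)$ is at most $1/(2P_-)$. For the second, recall that a log-concave density on $[0,\infty)$ has standard deviation at most its mean (Barlow et al. 1963). Hence $v_+^*/m_+^*\le(v_+^*)^{1/2}$. If $\delta\ge0$, then $v_+^*\le(h/2)^2<1$. If $\delta<0$, then $v_+^*\le\mathrm EX^2/P_+\le2\sigma^2<1$. This proves the claim.

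Therefore $V_E(\xi)\ge V_*(\delta)$, where $V_*$ is the expectile variance (1) of the cosine density. Equality forces $m_\pm=m_\pm^*$, and hence $\epsilon-\xi=X-\delta$ almost surely.

*Step 2: the best level for the cosine density.* The function $V_*$ is even and $V_*(0)=\sigma^2$. It remains to prove $V_*(\delta)>\sigma^2$ on $(0,h)$.

Put $m=\mathrm E|X-\delta|=h-\cos\delta$. The expectile score is proportional to $m(X-\delta)+\delta|X-\delta|$, and $\mathrm E\{(X-\delta)|X-\delta|\}=-2(h\delta-\sin\delta)$. Thus
$$V_*(\delta)=\frac{(m^2+\delta^2)(\sigma^2+\delta^2)-4m\delta(h\delta-\sin\delta)}{(m-\delta\sin\delta)^2}.$$
Let $Y(\delta)=(m-\delta\sin\delta)^2\{V_*(\delta)-\sigma^2\}/\delta$. Expanding gives
$$Y(\delta)=\delta^3-\frac{5h^2+1}{2}\delta+2h\delta\cos\delta+2h^3\sin\delta+\frac{h^2-1}{2}\delta\cos2\delta-h^2\sin2\delta.$$
This function is odd and analytic, and $Y'(0)=2h(h-1)^2-1>0.02$.

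As $t=h-\delta\downarrow0$, we have $P_+\sim t^2/4$, $A_+\sim t^3/12$ and $B_+\sim t^4/24$. Hence $V_*\to2/3>\sigma^2$. Also $m-\delta\sin\delta\sim ht^2/2$. So $Y$ has a zero of order four at $h$ and is positive near both ends of $(0,h)$. If $Y$ vanished in $(0,h)$, it would have at least six zeros in $(0,h]$, counted with multiplicity.

Suppose that an odd analytic function $y$ has at least $l$ zeros in $(0,h]$. Then $y''$ and $y''+y$ each have at least $l-1$. Indeed, take $w(\delta)=\delta$ or $\sin\delta$, respectively. Rolle's theorem gives $l-1$ zeros of $y'w-yw'=w^2(y/w)'$ in $(0,h]$. This function also vanishes at 0, so its derivative, $wy''$ or $w(y''+y)$, has at least $l-1$ zeros in $(0,h]$.

Write $\partial=d/d\delta$. Four applications of this fact would give at least two zeros in $(0,h]$ of
$$\partial^4(\partial^2+1)^2Y=72(h^2-1)\,\delta\cos2\delta+c_0\sin2\delta,$$
where $c_0$ is a constant. But this function is nonzero at $h$. It has at most one zero in $(0,h)$, and that zero is simple, because $\delta\cot2\delta$ has a strictly negative derivative there. This contradiction shows that $Y>0$ on $(0,h)$. Setting 2 shows that equality is attained. □

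### Proof of Theorem 3

The case $b=0$ follows from Theorem 2. Otherwise, replace $\epsilon$ by $\epsilon+a/b$ and cancel $b^2$, so that $(a,b)=(0,1)$. We may assume $c=K_Q^*<\infty$. If $\xi_\tau=0$, then $K_E=0$, so by reflection we take $\xi_\tau>0$. Then $\tau T_++(1-\tau)T_->0$ by (7). The Cauchy–Schwarz inequality and Lemma 1 give
$$K_E(\xi_\tau)\le\frac{T_+^2}{B_+}+\frac{\max(T_-,0)^2}{B_-}<2c+\frac32c.\qquad\square$$

### Proof of Theorem 4

Let $\alpha=F(\xi)$. For $0\le s<1$, define
$$Q_\pm(s)=\frac{f(\xi)}{P_\pm}\,|F^{-1}(\alpha\pm P_\pm s)-\xi|.$$
On each side, with integrals over $(0,1)$, put
$$u=\frac1{\int Q},\qquad w=u^2\int Q^2,\qquad m=u\int sQ.$$
For a pair $y_\pm$, write $\langle y\rangle=P_-y_++P_+y_-$, which is a weighted average. Since $P_\pm/A_\pm=f(\xi)u_\pm/P_\pm$ and $B_\pm/A_\pm^2=w_\pm/P_\pm$, formula (1) becomes
$$V_Q(\xi)/V_E(\xi)=\langle u\rangle^2/\langle w\rangle.\tag{9}$$

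*(a)* As in Bobkov (2007), we express the shape condition through $f\circ F^{-1}$. The locally Lipschitz function $G=(f\circ F^{-1})^{1/4}$ satisfies $G'=-\frac13(f^{-3/4})'\circ F^{-1}$ almost everywhere, so it is concave. Let $\ell$ be a supergradient of $G/G(\alpha)$ at $\alpha$, and put
$$k_\pm=\pm\ell P_\pm,\qquad g_\pm(s)=G(\alpha\pm P_\pm s)/G(\alpha).$$
Then $\langle k\rangle=0$.

Fix one side. We have $Q'=g^{-4}$ and $0<g(s)\le1+ks$, so $k\ge-1$. The value $k=-1$ is excluded because $\int Q=\int(1-s)Q'$ is finite. By concavity, $(1+ks)g'-kg$ is nonincreasing and starts at a nonpositive value. Hence $\chi(s)=\{(1+ks)/g(s)\}^4$ is nondecreasing, with $\chi(0)=1$.

Let $W(s)=3\int_s^1(t+k)\,dt=\frac32(1-s)(1+s+2k)$. Differentiation shows that
$$\frac{W(s)}{(1+ks)^4}=-\frac{d}{ds}\,\frac{(1-s)^2(1+s/2)}{(1+ks)^3},$$
so the left side has integral one. The function $W$ is negative before $s_0=\max(0,-1-2k)<1$ and positive on $(s_0,1)$. Therefore
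$$3\int(s+k)Q=\int WQ'=\int\frac{W\chi}{(1+ks)^4}\ge\chi(s_0)\ge1.$$
That is, $u\le3m+3k$, and averaging gives $\langle u\rangle\le3\langle m\rangle$. The Cauchy–Schwarz inequality gives $w\ge3m^2$. Thus
$$\langle u\rangle^2\le9\langle m\rangle^2\le9\langle m^2\rangle\le3\langle w\rangle.$$
Equality requires $Q_+$ and $Q_-$ to be linear, so the continuous density $f$ is constant on $J$. For a uniform law, $u_\pm=2$ and $w_\pm=4/3$ at every $\xi$, and (9) equals 3.

*(b)* Choose $\theta>4$ with $1-1/\theta\le r$, and take the law (6) with $\xi=F^{-1}(\alpha)$. Since $f^{-(1-1/\theta)}$ is positive and affine, $f^{-r}$ is convex. Here
$$Q_-'(s)=(1-zs)^{-\theta},\qquad Q_+'(s)=(1+ks)^{-\theta},\qquad k=z(1-\alpha)/\alpha.$$
As $\alpha\downarrow0$ with $z$ fixed, $(\theta-1)kQ_+(s)\to1$ boundedly on $(0,1)$. Hence $\alpha u_+\to(\theta-1)z$ and $w_+\to1$. The quantities $u_-$ and $w_-$ do not depend on $\alpha$, and $Q_-(s)=s+\theta zs^2/2+O(z^2)$ gives
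$$u_-=2-\tfrac23\theta z+O(z^2),\qquad w_-=\tfrac43\big(1+\tfrac1{12}\theta z\big)+O(z^2).$$
By (9),
$$\lim_{\alpha\downarrow0}\frac{V_Q(\xi)}{V_E(\xi)}=\frac{\{u_-+(\theta-1)z\}^2}{w_-}=3+\frac34(\theta-4)z+O(z^2),$$
which exceeds 3 for small $z>0$. □
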